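# Worst-case Omega ratio under dynamic trading: sharp growth in the horizon for i.i.d. returns

Claude

*Autonomous unpublished manuscript*

**Keywords:** distributional robustness; dynamic trading; moments; Omega ratio; Wasserstein distance

## Abstract

We study the best worst-case Omega ratio of terminal wealth, at the riskless threshold, when returns over $n$ periods are i.i.d. with an unknown distribution. Positions lie in a polyhedral cone, and there is no solvency constraint. Given the mean and a nonsingular covariance matrix, with maximal Sharpe ratio $S>0$, the optimal value has exact order $n(1+S^2)^n/(\log n)^{\log_2(1+S^2)}$. For a Euclidean Wasserstein ball of order $1<p<\infty$ around an empirical distribution, with the mean fixed at the sample mean and some position earning a positive premium, the value is $n^{\gamma+o(1)}\beta^{-n}$ with explicit $\beta$ and $\gamma$. The $o(1)$ is absent under a no-arbitrage condition. In both cases the factor in front of the exponential disappears if returns are independent but need not be identically distributed.

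## 1. Introduction

The Omega ratio of Shadwick and Keating [13] divides the expected gain above a threshold by the expected loss below it. Li and Xie [8] studied its worst case over a mean-variance uncertainty set and over a mean-Wasserstein uncertainty set. For the first set they obtained the value $(\sqrt{1+S^2}+S)^2$, where $S\ge0$ is the Sharpe ratio, and concluded that the robust Omega ratio and the Sharpe ratio select the same portfolio. Their theory concerns one period, while their experiments rebalance daily. This suggests a question. If one unknown distribution from the uncertainty set generates all the returns, how large an Omega ratio can be guaranteed by trading for $n$ periods?

For a known model, the best ratio is dual to the existence of pricing kernels that are bounded above and away from zero (Bernardo and Ledoit [2]). It is infinite in the Black–Scholes model (Biagini and Pınar [3]), and maximizing it can lead to very risky strategies (Bernard et al. [1]). Kováčová et al. [6] and Xia [14] give dynamic programming methods for known finite models. Under uncertainty, Chen et al. [4] and Pınar and Paç [11] treat multi-period shortfall criteria with moment information, and Yadav and Mehra [16] optimize a sum of one-period mean-expectile criteria over Wasserstein balls. In these robust models the adversary chooses a new distribution at each stage. Restricting that freedom can invalidate dynamic programming (Xin and Goldberg [15]). We know of no earlier result on the growth of the robust Omega ratio when the adversary must keep one distribution.

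We determine this growth for both uncertainty sets of [8]. Identical distributions do not change the exponential rate, but they are worth an additional unbounded factor. As a consequence, the equivalence with the Sharpe ratio fails by an unbounded margin over long horizons. Where we obtain exact orders, revealing the distribution to the investor improves the worst case only by a constant factor.

The reason is a conflict in the adversary's aims. Distributions that make a loss hardest to recover have little mass on very bad returns, and so they allow a gain to be levered almost safely. An adversary who can change the distribution attends to these two matters at different dates. An i.i.d. adversary must compromise.

Section 2 sets up the problem and solves it for one asset with known mean and variance. Section 3 treats portfolios under both uncertainty sets, and Section 4 gives examples.

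We write $x_+=\max(x,0)$, $x_-=\max(-x,0)$, $\|\cdot\|$ for the Euclidean norm, $W_p$ for the associated Wasserstein distance, $\delta_x$ for a point mass and $|\nu|$ for the total mass of a measure. The positive constants $c,C$ may change between occurrences. They depend on the uncertainty set and the trading cone, but not on $n$ or on the member of the set. The relation $\asymp$ means equality up to such constants for all large $n$.

## 2. Worst-case Omega ratio under dynamic trading

### 2.1. The model

Let $X_1,\dots,X_n\in\mathbb R^d$ be returns in excess of the riskless return. Let $K$ be a polyhedral convex cone, such as $\mathbb R^d$ or $\mathbb R^d_+$, and let $K^\circ=\{x:u^\top x\le0\text{ for all }u\in K\}$.

A strategy $h$ consists of $K$-valued Borel functions $h_t$ of $(X_1,\dots,X_{t-1})$, the discounted amounts invested. To ensure integrability, we require $\|h_t\|$ to be bounded by a multiple of $\prod_{s<t}(1+\|X_s\|)$. The discounted gain is $V_t=\sum_{s\le t}h_s^\top X_s$. The Omega ratio of terminal wealth at the riskless threshold is
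$$\Omega^P(V_n)=\mathbb E^P(V_n)_+\big/\mathbb E^P(V_n)_-,$$
with $0/0=1$ and $x/0=\infty$ for $x>0$.

**Definition 2.1.** Let $\mathcal S$ be a set of distributions with common mean $\mu\notin K^\circ$. Define $\Omega_n^{\rm dep}$, $\Omega_n^{\rm ind}$ and $\Omega_n^{\rm iid}$ as $\sup_h\inf_P\Omega^P(V_n)$, where $P$ ranges, respectively, over

- the laws under which the conditional distribution of each $X_t$ given the past lies in $\mathcal S$;
- the products $G_1\otimes\dots\otimes G_n$ with all $G_t\in\mathcal S$;
- the products $G^{\otimes n}$ with $G\in\mathcal S$.

The value for an investor who knows the distribution is $\Omega_n^{\rm kn}=\inf_{G\in\mathcal S}\sup_h\Omega^{G^{\otimes n}}(V_n)$.

Clearly $\Omega_n^{\rm dep}\le\Omega_n^{\rm ind}\le\Omega_n^{\rm iid}\le\Omega_n^{\rm kn}$. Our main interest is in the last two values; the first two serve as benchmarks.

### 2.2. One asset with known mean and variance

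**Theorem 2.2.** *Let $d=1$ and $K=\mathbb R$ or $\mathbb R_+$. Let $\mathcal S$ consist of all distributions with mean $\mu>0$ and variance $\sigma^2>0$. Put $S=\mu/\sigma$ and $R=1+S^2$. Then*

*(i)* $\displaystyle\ \Omega_n^{\rm iid}\asymp\Omega_n^{\rm kn}\asymp\frac{nR^n}{(\log n)^{\log_2R}}$;

*(ii)* $\ \Omega_n^{\rm dep}=\big(\sqrt{R^n}+\sqrt{R^n-1}\big)^2$ *and* $\Omega_n^{\rm ind}\asymp R^n$.

The proof uses two lemmas, valid in any dimension. The first describes strategies that lever a gain with one portfolio and try to recover a loss with another.

**Lemma 2.3.** *Let the $X_t$ be i.i.d. with law $G$ and mean $\mu$. Take $h_1,v,u_1,\dots,u_{n-1}\in K$ with $h_1^\top\mu>0$ and $u_t^\top\mu\ge0$, and set $h_{t+1}=(V_t)_+u_t+(V_t)_-v$. Then $r_t=1/\Omega(V_t)$ satisfies $r_1\le1$ and*
$$r_{t+1}\le\frac{r_t\,\mathbb E^G(1-v^\top X)_++\mathbb E^G(1+u_t^\top X)_-}{1+u_t^\top\mu}.\tag{1}$$

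*Proof.* We have $\mathbb EV_1>0$. Considering the two signs of $V_t$ gives
$$(V_{t+1})_-=(V_t)_-(1-v^\top X_{t+1})_++(V_t)_+(1+u_t^\top X_{t+1})_-,$$
$$(V_{t+1})_+\ge(V_t)_+(1+u_t^\top X_{t+1}).$$
Take expectations and divide. □

The second lemma applies the pricing kernel idea of [2] one period at a time.

**Lemma 2.4.** *Let the $X_t$ be independent, with finitely supported laws $G_t$ of mean $\mu$. Suppose that numbers $\beta_t>0$, $M_t\ge0$ and measures $0\le\nu_t\le M_tG_t$ satisfy*
$$\inf_{v\in K}\mathbb E^{G_t}(1-v^\top X)_+\ge\beta_t,\qquad \mu+\int x\,d\nu_t\in K^\circ.$$
*Then every strategy satisfies*
$$\Omega(V_n)\le1+\sum_{t=1}^nM_t\prod_{s=t+1}^n\frac{1+|\nu_s|}{\beta_s}.\tag{2}$$

*Proof.* Put $L_t=\mathbb E(V_t)_-$. If $V_{t-1}=-x<0$, then $(V_t)_-=x(1-(h_t/x)^\top X_t)_+$. Hence $L_t\ge\beta_tL_{t-1}$, and so $L_t\le L_n/\prod_{s>t}\beta_s$.

Let $\xi=(d\nu_t/dG_t)(X_t)\in[0,M_t]$. Then $V_t\le(1+\xi)V_t+M_t(V_t)_-$. Since $\mathbb E[(1+\xi)X_t]\in K^\circ$, independence gives
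$$\mathbb EV_t\le(1+|\nu_t|)\,\mathbb EV_{t-1}+M_tL_t.$$
Iterate from $V_0=0$ and use $\mathbb E(V_n)_+=\mathbb EV_n+L_n$. □

*Proof of Theorem 2.2.* Rescale so that $\mathbb EX^2=1$. The mean is then $m=S/\sqrt R$ and the variance is $\rho=1-m^2=1/R$. Our lower bounds use only nonnegative positions. Our upper bounds use finitely supported laws and allow all real positions.

**1. Lower bound in (i).** Fix $G\in\mathcal S$ and put $\eta=\mathbb E^GX_-^2$. For $u\ge0$ and all $x$,
$$(1-2mx)_+\le(1-mx)^2-m^2x_-^2,\qquad(1+ux)_-\le u^2x_-^2/4.$$
Therefore
$$\mathbb E^G(1-2mX)_+\le\rho-m^2\eta\le\rho e^{-S^2\eta},\qquad\mathbb E^G(1+uX)_-\le u^2\eta/4.$$

Let $T=1+\lceil\log_2\log n\rceil$, $y_1=n$ and $y_{t+1}=\sqrt{y_t}/m$. Then $y_t=m^{-2}(m^2n)^{2^{1-t}}$, so $y_T\le e/m^2$. Apply Lemma 2.3 with $h_1=1$, $v=2m$, $u_t=2\sqrt{y_t}$ for $t<T$, and $u_t=0$ for $t\ge T$. This strategy does not depend on $G$.

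We claim that $r_t\le(\eta+1/n)y_t$ for $t\le T$. This holds for $t=1$, and (1) gives the induction step
$$r_{t+1}\le\frac{(\eta+1/n)y_t+\eta y_t}{2m\sqrt{y_t}}\le(\eta+1/n)y_{t+1}.$$
For large $n$ we have $n-T\ge n/2$. The remaining periods then give
$$r_n\le\frac{e}{m^2n}\,\rho^{n-T}(1+n\eta)e^{-S^2n\eta/2}\le\frac Cn\rho^{n-T}.$$
Thus $\Omega_n^{\rm iid}\ge cnR^{n-T}$, and $R^T\asymp(\log n)^{\log_2R}$.

**2. Upper bound in (i).** Let $\pi$ be a finitely supported symmetric measure with small mass and small second moment $s$. Complete it to the probability measure
$$G[\pi]=\pi+\frac{m^2}{1-s}\,\delta_{(1-s)/m}+\Big(1-|\pi|-\frac{m^2}{1-s}\Big)\delta_0\in\mathcal S.$$
The first and third terms have first moment zero. Integrating $1-vx$ against them gives
$$\mathbb E^{G[\pi]}(1-vX)_+\ge1-\frac{m^2}{1-s}\ge\rho(1-Cs)\qquad(v\in\mathbb R).\tag{3}$$

Put $\theta=\rho/8$, and now let $T$ be the largest integer with $\theta^{-2^T}\le\sqrt n$. Again $T=\log_2\log n+O(1)$. Define
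$$(\ell_t,a_t)=\begin{cases}(\theta^{2^i-1},\,2^{-i}),&t=T-i,\quad0\le i<T,\\(j^2,\,j^{-2}),&t=T+j,\quad1\le j\le n-T,\end{cases}$$
and
$$\pi=\sum_{t=1}^n\frac{a_t}{n\ell_t^2}\,(\delta_{-\ell_t}+\delta_{\ell_t}).$$
Since $\sum a_t\le4$ and $\ell_t^{-2}\le\sqrt n$, we have $|\pi|\le8/\sqrt n$ and $s\le8/n$.

For large $n$, apply Lemma 2.4 with
$$G_t=G[\pi],\qquad\beta_t=\rho(1-C/n),\qquad\nu_t=(m/\ell_t)\delta_{-\ell_t},\qquad M_t=mn\ell_t/a_t.$$
It yields
$$\Omega_n^{\rm kn}\le1+Cn\rho^{-n}\sum_{t=1}^n\rho^t\,\frac{\ell_t}{a_t}\prod_{t<k\le n}\Big(1+\frac1{\ell_k}\Big).$$
The product over $k>T$ is bounded. Hence the terms with $t>T$ sum to at most $C\rho^T\sum_j\rho^jj^4$. For $t=T-i$,
$$\prod_{t<k\le T}\Big(1+\frac1{\ell_k}\Big)\le\prod_{j=0}^{i-1}2\theta^{1-2^j}=\frac{(2\theta)^i}{\ell_t},$$
so the corresponding term is at most $C\rho^T(4\theta/\rho)^i=C\rho^T2^{-i}$. Therefore $\Omega_n^{\rm kn}\le CnR^{n-T}$, which proves (i).

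**3. The value of $\Omega_n^{\rm dep}$.** Put $m_t=\sqrt{1-\rho^t}$. The asserted value is $(1+m_n)/(1-m_n)$.

Use $h_t=m(1-V_{t-1})_+$, a stopped form of the mean-variance policy of Li and Ng [7]. Then $(1-V_t)_+=(1-V_{t-1})_+(1-mX_t)_+$. Hence $U=\min(V_n,1)$ satisfies $\mathbb E(1-U)^2\le\rho^n$, and
$$2\mathbb EU\ge m_n^2+\mathbb EU^2\ge2m_n\mathbb E|U|.$$
It follows that $\Omega(V_n)\ge\Omega(U)\ge(1+m_n)/(1-m_n)$.

Conversely, put $z_t^\pm=R^t(1\pm m_t)$. Both numbers $z=z_{t-1}^\pm$ solve $z^2=R^{t-1}(2z-1)$, and so
$$(z_t^+-z)(z-z_t^-)=R^t(2z-1)-z^2=S^2z^2.$$
There is therefore a martingale with $Z_0=1$ and $Z_t\in\{z_t^-,z_t^+\}$, and its conditional variance is $S^2Z_{t-1}^2$. Set
$$X_t=m-\frac{\sqrt\rho}{S}\Big(\frac{Z_t}{Z_{t-1}}-1\Big).$$
Given the past, $X_t$ has mean $m$ and variance $\rho$, and $Z_tX_t$ has mean zero. Thus $\mathbb E[Z_nV_n]=0$ for every strategy, which gives $\Omega(V_n)\le z_n^+/z_n^-$.

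**4. Upper bound on $\Omega_n^{\rm ind}$.** Take $G_t=G[\alpha t^{-6}(\delta_{-t^2}+\delta_{t^2})]$ with a small constant $\alpha>0$. By (3), Lemma 2.4 applies with $\beta_t=\rho(1-t^{-2}/2)$, $\nu_t=mt^{-2}\delta_{-t^2}$ and $M_t=mt^4/\alpha$. Hence
$$\Omega_n^{\rm ind}\le1+C\rho^{-n}\sum_t\rho^tt^4\le CR^n.\qquad\square$$

**Remark 1.** For $n=1$, part (ii) is the formula of [8]. For large $n$, part (i) shows that the Sharpe ratio no longer selects the right strategy. In the normalization above, the Sharpe-optimal policy for $K=\mathbb R$ has gain $V_n=1-\prod_t(1-mX_t)$, up to scale [7], and $\mathbb EV_n^2\le1$. The two-point law in $\mathcal S$ with lower atom $-1/n$ gives that atom mass at least $\rho(1+1/n)^{-2}$. If this atom occurs $n$ times, the loss is at least $m$. The policy therefore guarantees an Omega ratio of at most $e^2R^n/m$, which is suboptimal by a factor $n^{1-o(1)}$.

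## 3. Application in portfolio selection

### 3.1. Mean-variance uncertainty set

**Theorem 3.1.** *Let $\mathcal S$ consist of all distributions on $\mathbb R^d$ with mean $\mu\notin K^\circ$ and positive definite covariance matrix $\Sigma$. Then both conclusions of Theorem 2.2 hold with*
$$S=\max_{w\in K\setminus\{0\}}\frac{w^\top\mu}{\sqrt{w^\top\Sigma w}}.$$

*Proof.* Let $w$ be a maximizer, scaled so that $w^\top\mu=m$ and $w^\top\Sigma w=\rho$. Trading nonnegative multiples of $w$ gives the lower bounds.

For the upper bounds we use the lifting behind Popescu's projection property [12]. Put $f=\Sigma w/\rho$. Differentiating the Sharpe ratio at $w$ in directions from $K$ shows that $\mu-mf\in K^\circ$. By the Cauchy–Schwarz inequality, $\Sigma-\rho ff^\top$ is positive semidefinite.

Let $(Y_t)$ be one of the scalar return processes constructed in Steps 2–4. Independently of it, take i.i.d. finitely supported vectors $\zeta_t$ with mean $\mu-mf$ and covariance $\Sigma-\rho ff^\top$. Then $X_t=fY_t+\zeta_t$ belongs to the corresponding class of Definition 2.1. For any strategy,
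$$\mathbb E[V_n\mid Y_1,\dots,Y_n]\le\sum_{t=1}^n\mathbb E[h_t^\top f\mid Y_1,\dots,Y_{t-1}]\,Y_t.$$
The right side is the gain of a scalar strategy. For $k\ge1$ the function $x_+-kx_-$ is increasing and concave. By Jensen's inequality, every bound $\Omega\le k$ for the scalar market therefore holds for $V_n$. □

### 3.2. Mean-Wasserstein uncertainty set

Let $F=N^{-1}\sum_{i=1}^N\delta_{x_i}$ have mean $\mu\notin K^\circ$. For $1<p<\infty$ and $\varepsilon>0$, consider
$$\mathcal S=\{G:\ W_p(G,F)\le\varepsilon,\ \mathbb E^GX=\mu\}.\tag{4}$$

We first define the exponential rate. For $\chi\in[0,1]^N$, write $\bar\chi=N^{-1}\sum\chi_i$ and $z(\chi)=N^{-1}\sum\chi_ix_i$. Put
$$D(\alpha)=\min_{\bar\chi=\alpha}\operatorname{dist}(z(\chi),K^\circ),\qquad\kappa(\alpha)=\big(\alpha^{1-p}+(1-\alpha)^{1-p}\big)^{-1/p}.$$
The function $D$ is continuous and convex, with $D(0)=0<D(1)$, so $D(\alpha)/\alpha$ is nondecreasing. The ratio $\kappa(\alpha)/\alpha$ decreases strictly from $\infty$ to $0$. Hence there is a unique $\beta\in(0,1)$ with
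$$D(\beta)=\varepsilon\kappa(\beta)=:D.\tag{5}$$

Write the point of least norm in the polyhedron $\{z(\chi):\bar\chi=\beta\}-K^\circ$ as $D\mathbf e$, where $\|\mathbf e\|=1$. Every point $y$ of this polyhedron satisfies $\mathbf e^\top y\ge D$. It follows that $\mathbf e\in K$, and that
$$\Phi_0=\{\chi:\bar\chi=\beta,\ z(\chi)-D\mathbf e\in K^\circ\},\qquad\Phi_1=\{\chi:\bar\chi=\beta,\ \mathbf e^\top z(\chi)=D\}$$
are nonempty polytopes with $\Phi_0\subset\Phi_1$. Moreover, $\Phi_1$ is the set of minimizers of $\mathbf e^\top z(\chi)$ subject to $\bar\chi=\beta$.

For $\bar\chi=\beta$ and $y\in\mathbb R^d$, define
$$G_{\chi,y}=\frac1N\sum_i\chi_i\,\delta_{x_i-y/\beta}+\frac1N\sum_i(1-\chi_i)\,\delta_{x_i+y/(1-\beta)}.$$
We call the first sum the *lower part*. It has mass $\beta$ and first moment $z(\chi)-y$. The law $G_{\chi,y}$ has mean $\mu$, and its evident coupling with $F$ has $p$th power cost $(\|y\|/\kappa(\beta))^p$. In particular, $G_\chi:=G_{\chi,D\mathbf e}$ belongs to $\mathcal S$.

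For $k=0,1$, let $A_k$ be the union of the supports of $G_\chi$ over $\chi\in\Phi_k$. This is a finite set. Define
$$g_k=\sup\{1+u^\top\mu:\ u\in K,\ 1+u^\top x\ge0\text{ for all }x\in A_k\},\tag{6}$$
so that $1<g_1\le g_0\le\infty$. Finally, put
$$\gamma_k=\frac{\log g_k}{\log(g_k/\beta)},\qquad\gamma=\frac{\gamma_0+\gamma_1}2\in(0,1],$$
with $\gamma_k=1$ if $g_k=\infty$.

**Theorem 3.2.** *Let $\mathcal S$ be the set (4), with $F$ empirical, $\mu\notin K^\circ$, $1<p<\infty$ and $\varepsilon>0$.*

*(i) Both $\Omega_n^{\rm iid}$ and $\Omega_n^{\rm kn}$ equal $n^{\gamma+o(1)}\beta^{-n}$. If $g_0<\infty$, then*
$$\Omega_n^{\rm iid}\asymp\Omega_n^{\rm kn}\asymp n^\gamma\beta^{-n}.$$

*(ii)* $\ \Omega_n^{\rm dep}\asymp\Omega_n^{\rm ind}\asymp\beta^{-n}$.

The main tool is a stability estimate: a distribution that is nearly worst for recovering losses must concentrate near $A_1$ and $A_0$. Put $\omega(r)=\min(r,r^2)$ and, for $G\in\mathcal S$,
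$$\eta_k=\mathbb E^G\omega(\operatorname{dist}(X,A_k)).$$

**Lemma 3.3.** *There are $v,w\in K$ and $\lambda_0>0$ such that, for all $G\in\mathcal S$ and $0\le\lambda\le\lambda_0$,*
$$\mathbb E^G\big(1-(v+\lambda w)^\top X\big)_+\le\beta+C\lambda^2-\lambda\eta_0-c\eta_1.\tag{7}$$

*Proof.* Put $a=D/\beta$ and $b=D/(1-\beta)$. Let $q$ be the midpoint of the interval of $\beta$-quantiles of $\mathbf e^\top X$ under $F$, and put $t_i=q-\mathbf e^\top x_i$. Then $\Phi_1$ consists of the $\chi$ with $\bar\chi=\beta$ that equal $1$ where $t_i>0$ and $0$ where $t_i<0$. In particular $D\le\beta q$, that is, $a\le q$.

If some $t_i$ vanishes, the choice of $q$ gives $F(\mathbf e^\top X<q)<\beta<F(\mathbf e^\top X\le q)$. All entries $\chi_i$ with $t_i=0$ can then be taken in $(0,1)$. Consequently $A_1=\bigcup_i(x_i+J_i)$, where $J_i\subset\{-a\mathbf e,b\mathbf e\}$ contains $-a\mathbf e$ exactly when $t_i\ge0$, and $b\mathbf e$ exactly when $t_i\le0$.

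Represent $X\sim G$ as $x_I+\Delta$, where $I$ is uniform on $\{1,\dots,N\}$, $\mathbb E\Delta=0$ and $\mathbb E\|\Delta\|^p\le\varepsilon^p$. Put $r=\operatorname{dist}(\Delta,J_I)$ and $\eta=\mathbb E\omega(r)\ge\eta_1$.

**1. The case $\lambda=0$.** We keep track of the slack in the usual Wasserstein duality argument [5]. Let $f(y)=\|y\|^p/(pa^{p-1}+pb^{p-1})$. Let $B_+$ and $B_-$ be the differences between $f$ and its tangent planes at $b\mathbf e$ and $-a\mathbf e$, respectively. The Hessian of $f$ is positive definite at both points, so convexity gives
$$B_+(y)\ge c\,\omega(\|y-b\mathbf e\|),\qquad B_-(y)\ge c\,\omega(\|y+a\mathbf e\|).$$
By the normalization of $f$, we have $B_+(y)-B_-(y)=\theta-\mathbf e^\top y$ for a constant $\theta$. Evaluating at the two tangency points gives $-a<\theta<b$.

Put $s=q+\theta>0$ and $v=\mathbf e/s$. Since $s-\mathbf e^\top X=t_I+B_+(\Delta)-B_-(\Delta)$,
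$$(s-\mathbf e^\top X)_+=(t_I)_++B_+(\Delta)-\min\big\{(t_I)_++B_+(\Delta),\ (t_I)_-+B_-(\Delta)\big\}.\tag{8}$$
The minimum is at least $c\,\omega(r)$. Indeed, if a tangency point is not in $J_I$, the corresponding expression contains a positive constant and is at least $c(1+\|\Delta\|)$.

The function $B_+$ is a positive multiple of $\|\cdot\|^p$ plus an affine function. Hence $\mathbb E[(t_I)_++B_+(\Delta)]$ is at most its value under the coupling that defines $G_\chi$, for any $\chi\in\Phi_1$. Under that coupling the minimum in (8) vanishes. Moreover, $s-\mathbf e^\top x$ equals $t_i+\theta+a>0$ on the lower part and $t_i+\theta-b<0$ on the rest. The left side of (8) then has mean $s\beta-\mathbf e^\top(z(\chi)-D\mathbf e)=s\beta$. Therefore
$$\mathbb E^G(1-v^\top X)_+\le\beta-c\eta.\tag{9}$$
In particular, $\eta\le C$.

**2. Approximation of $G$.** Let $\Delta'$ be a point of $J_I$ nearest to $\Delta$. Then $\mathbb E\|\Delta-\Delta'\|=\mathbb Er\le\eta+\sqrt\eta\le C\sqrt\eta$. Also
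$$\mathbb E\Delta'=(a+b)\big(\beta-\mathbb P(\Delta'=-a\mathbf e)\big)\mathbf e.$$
Since $\mathbb E\Delta=0$, this probability differs from $\beta$ by at most $C\sqrt\eta$. We can correct it by moving that much mass between $x_i-a\mathbf e$ and $x_i+b\mathbf e$, at indices with $t_i=0$. Thus
$$W_1(G,G_\chi)\le C\sqrt\eta\quad\text{for some }\chi\in\Phi_1.\tag{10}$$

**3. Choice of $w$.** The affine function $\chi\mapsto\mathbb E^{G_\chi}\operatorname{dist}(X,A_0)$ vanishes on $\Phi_0$. The set $\Phi_0$ is cut out of $\Phi_1$ by the inequalities $u^\top(z(\chi)-D\mathbf e)\le0$, where $u$ runs over finitely many generators of $K$. Linear programming duality therefore gives $w\in K$ such that
$$\mathbb E^{G_\chi}\operatorname{dist}(X,A_0)\le w^\top(z(\chi)-D\mathbf e)\qquad(\chi\in\Phi_1).\tag{11}$$

By Step 1, no point of $A_1$ satisfies $v^\top x=1$. Choose a bounded Lipschitz function $\psi$ that equals $w^\top x\,\mathbf 1_{\{v^\top x<1\}}$ near $A_1$. The right side of (11) is $\mathbb E^{G_\chi}\psi$. By (10) and $\omega(r)\le r$,
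$$\mathbb E^G\psi\ge\eta_0-C\sqrt\eta.$$
For small $\lambda\ge0$ and all $x$,
$$\big(1-(v+\lambda w)^\top x\big)_+\le(1-v^\top x)_+-\lambda\psi(x)+C\lambda\,\omega(\operatorname{dist}(x,A_1)).$$
Indeed, in a fixed neighbourhood of $A_1$ equality holds without the last term. Outside it, $1+\|x\|\le C\omega(\operatorname{dist}(x,A_1))$.

Taking expectations and using (9) and $\eta_1\le\eta\le C\sqrt\eta$, we bound the left side of (7) by $\beta-c\eta-\lambda\eta_0+C\lambda\sqrt\eta$. The last term is at most $c\eta/2+C^2\lambda^2/(2c)$, and (7) follows. □

*Proof of Theorem 3.2.* For finite $g_k$, put $T_k=\lceil\log\sqrt n/\log(g_k/\beta)\rceil$, so that
$$g_k^{T_k}\asymp\sqrt n\,\beta^{T_k}\asymp n^{\gamma_k/2}.\tag{12}$$

**1. Lower bound in (i).** Suppose first that $g_0<\infty$, and let $u^k$ attain (6). For $0<\tau<1$ and $r=\operatorname{dist}(x,A_k)$,
$$\big(1+(1-\tau)(u^k)^\top x\big)_-\le(\|u^k\|r-\tau)_+\le C\omega(r)/\tau.\tag{13}$$
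Put $v_n=v+w/\sqrt n$. For $G\in\mathcal S$, put $\Lambda=1+\sqrt n\,\eta_0+n\eta_1$. For large $n$, Lemma 3.3 gives
$$\mathbb E^G(1-v_n^\top X)_+\le\beta e^{(C-c\Lambda)/n}.\tag{14}$$
Also $v^\top\mu\ge1-\beta>0$, by (9).

Apply Lemma 2.3 with $h_1=v$ and with $v_n$ as the portfolio used after a loss. Divide the dates $t=1,\dots,n-1$ into a block $0$ of length $T_0$, then a block $1$ of length $T_1$, and then the remainder. At a date of block $k$ that is followed by $j$ further dates of that block, take $u_t=(1-\tau_j)u^k$ with $\tau_j=(j+2)^{-2}$. In the remainder take $u_t=0$. This strategy does not depend on $G$.

In block $k$ the denominator of (1) is at least $(1-\tau_j)g_k$, and $\prod_{j\ge0}(1-\tau_j)=1/2$. By (13) and (14), the block turns an initial ratio $r_t$ into at most
$$C(\beta/g_k)^{T_k}r_t+C\eta_k\sum_{j\ge0}(\beta/g_k)^j(j+2)^2\le C\big(r_t/\sqrt n+\eta_k\big).$$
After both blocks the ratio is at most $C\Lambda/n$. At least $n/2$ dates remain, so (14) gives
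$$r_n\le\frac Cn\,\Lambda e^{-c\Lambda/2}\beta^{n-T_0-T_1}\le Cn^{-\gamma}\beta^n.$$
If some $g_k$ is infinite, use instead a feasible $u^k$ with an arbitrarily large value in (6). The same argument gives every exponent below $\gamma$.

**2. An unfavourable distribution.** By convexity, we can choose $\chi^k\in\Phi_k$ such that $G_{\chi^k}$ has support $A_k$. Put $y=z(\chi^1)-D\mathbf e$, which is orthogonal to $\mathbf e$. With $\lambda=n^{-1/2}$, define
$$\widetilde G=\frac{G_{\chi^0}+G_{\chi^0,\,D\mathbf e+\lambda y}+\lambda G_{\chi^1}}{2+\lambda}.$$
The corresponding mixture of lower parts has mass $\beta$ and first moment
$$\frac{2}{2+\lambda}\big(z(\chi^0)-D\mathbf e\big)\in K^\circ.$$
Integrating $1-u^\top x$ against it shows that $\mathbb E^{\widetilde G}(1-u^\top X)_+\ge\beta$ for all $u\in K$. The same bound holds for $G_{\chi^0}$. Orthogonality and the convexity of $W_p^p$ give $W_p^p(\widetilde G,F)\le\varepsilon^p(1+L/n)$ for a constant $L>0$.

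Next put $\pi_j=\alpha j^{-2p-2}$ and
$$H=\Big(1-2\sum_{j=1}^n\pi_j\Big)F+\sum_{j=1}^n\pi_j\big(\delta_{-j^2\mu}+\delta_{(j^2+2)\mu}\big).$$
For a small $\alpha>0$ independent of $n$, this law has mean $\mu$ and $W_p^p(H,F)\le\varepsilon^p/2$. Hence, for large $n$,
$$G=(1-2L/n)\widetilde G+(2L/n)H\in\mathcal S.$$
This law gives mass at least $c$ to each point of $A_0$, at least $c/\sqrt n$ to each point of $A_1$, and at least $cj^{-2p-2}/n$ to $-j^2\mu$ for $j\le n$.

**3. Upper bound in (i).** If $g_k<\infty$, the dual of the linear program (6) provides a measure $\nu^k$ on $A_k$ with $|\nu^k|=g_k-1$ and $\mu+\int x\,d\nu^k\in K^\circ$. If $g_k=\infty$, set $T_k=0$ and read $g_k^{T_k}$ as $1$.

Apply Lemma 2.4 to $G^{\otimes n}$, with $\beta_t=(1-2L/n)\beta$ and
$$(\nu_t,M_t)=\begin{cases}(\nu^0,\ C),&t\le T_0,\\(\nu^1,\ C\sqrt n),&T_0<t\le T_0+T_1,\\(j^{-2}\delta_{-j^2\mu},\ Cnj^{2p}),&t=T_0+T_1+j,\ j\ge1.\end{cases}$$
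Summing (2) over these three ranges gives
$$\Omega_n^{\rm kn}\le1+C\beta^{-n}\Big(g_0^{T_0}g_1^{T_1}+\sqrt n\,\beta^{T_0}g_1^{T_1}+n\beta^{T_0+T_1}\Big).$$
Both $g_k^{T_k}$ and $\sqrt n\,\beta^{T_k}$ are at most $Cn^{\gamma_k/2}$. This follows from (12) if $g_k<\infty$, and from $\gamma_k=1$ otherwise. Hence $\Omega_n^{\rm kn}\le Cn^\gamma\beta^{-n}$.

**4. Proof of (ii).** Take $h_1=v$ and $h_{t+1}=(V_t)_-v$. If all conditional distributions lie in $\mathcal S$, then $\mathbb EV_n\ge v^\top\mu\ge1-\beta$, and (9) gives $\mathbb E(V_n)_-\le\beta^n$. Thus $\Omega_n^{\rm dep}\ge1+(1-\beta)\beta^{-n}$.

Conversely, put $\tau_t=(t+2)^{-2}$ and $G_t=(1-\tau_t)G_{\chi^0}+\tau_tH\in\mathcal S$. Lemma 2.4 applies with $\beta_t=(1-\tau_t)\beta$, $\nu_t=t^{-2}\delta_{-t^2\mu}$ and $M_t=Ct^{2p+2}$. Therefore
$$\Omega_n^{\rm ind}\le1+C\beta^{-n}\sum_t\beta^tt^{2p+2}\le C\beta^{-n}.\qquad\square$$

**Remark 2.** The proof shows that $\beta=\min_{v\in K}\sup_{G\in\mathcal S}\mathbb E^G(1-v^\top X)_+$. In the terminology of [9], this is the smallest worst-case buffered probability of a loss. The number $1/R$ plays the same role in Theorem 2.2.

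**Remark 3.** The condition $g_0<\infty$ says that there is no arbitrage on $A_0$. It holds whenever no affine hyperplane contains $\beta N$ or more sample points. Indeed, if $g_0=\infty$, some nonzero $u\in K$ satisfies $u^\top x\ge0$ on $A_0$. The lower part of $G_{\chi^0}$ has first moment in $K^\circ$, so it is carried by the hyperplane $u^\top x=0$.

**Remark 4.** The strategies above use unbounded leverage and enlarge their positions as losses grow. The theorems thus also measure how far dynamic trading can inflate an Omega ratio that is evaluated robustly. They do not cover solvency constraints or $p=1$, and they do not identify the constants in $\asymp$.

## 4. Examples

### 4.1. One asset

For the mean-variance set with $S=1$, Theorem 2.2 gives $\Omega_n^{\rm dep}\sim4\cdot2^n$ and $\Omega_n^{\rm iid}\asymp n2^n/\log n$.

For the mean-Wasserstein set with $d=1$ and $\mu>0$, we have $\Phi_0=\Phi_1$. Equations (5) and (6) become
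$$D=\int_0^\beta F^{-1}(u)\,du=\varepsilon\kappa(\beta),\qquad g_0=g_1=1+\frac{\mu}{D/\beta-\min_ix_i}.$$
For the sample $(-1,3,3,3)$ with $p=2$ and $\varepsilon=1$, this gives $\beta=1/2$ and $g_0=g_1=2$. Hence $\Omega_n^{\rm ind}\asymp2^n$, whereas $\Omega_n^{\rm iid}\asymp\sqrt n\,2^n$.

### 4.2. Two assets

Both linear programs in (6) are needed in general. Take $K=\mathbb R^2$, $p=2$, $\varepsilon=1$ and the sample
$$(-1,-1),\ (1,1),\ (3,0),\ (3,10),\ (4,0),\ (4,-10).$$
Then $\mu=(7/3,0)$, $\beta=D=1/2$ and $\mathbf e=(1,0)$. The polytope $\Phi_1$ consists of the vectors $(1,1,1-t,t,0,0)$ with $0\le t\le1$, and $\Phi_0$ corresponds to $t=0$. Thus
$$A_0=\{(-2,-1),(0,1),(2,0),(4,10),(5,0),(5,-10)\},\qquad A_1=A_0\cup\{(4,0),(2,10)\}.$$
The maximizers in (6) are $(11/16,-3/8)$ and $(11/18,-2/9)$. They give $g_0=125/48>g_1=131/54$, so $\gamma_0>\gamma_1$.

## References

[1] Bernard, C., Vanduffel, S., & Ye, J. (2019). Optimal strategies under Omega ratio. *European Journal of Operational Research* **275**(2): 755–767.

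[2] Bernardo, A.E. & Ledoit, O. (2000). Gain, loss, and asset pricing. *Journal of Political Economy* **108**(1): 144–172.

[3] Biagini, S. & Pınar, M.Ç. (2013). The best gain-loss ratio is a poor performance measure. *SIAM Journal on Financial Mathematics* **4**(1): 228–242.

[4] Chen, L., He, S., & Zhang, S. (2011). Tight bounds for some risk measures, with applications to robust portfolio selection. *Operations Research* **59**(4): 847–865.

[5] Gao, R. & Kleywegt, A.J. (2023). Distributionally robust stochastic optimization with Wasserstein distance. *Mathematics of Operations Research* **48**(2): 603–655.

[6] Kováčová, G., Rudloff, B., & Cialenco, I. (2020). Acceptability maximization. arXiv:2012.11972.

[7] Li, D. & Ng, W.L. (2000). Optimal dynamic portfolio selection: Multiperiod mean-variance formulation. *Mathematical Finance* **10**(3): 387–406.

[8] Li, Q. & Xie, X. (2024). Worst-case Omega ratio under distribution uncertainty with its application in robust portfolio selection. *Probability in the Engineering and Informational Sciences* **38**(2): 318–340.

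[9] Mafusalov, A. & Uryasev, S. (2018). Buffered probability of exceedance: Mathematical properties and optimization. *SIAM Journal on Optimization* **28**(2): 1077–1103.

[10] Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* **44**(2): 660–681. (A square-root recursion with about $\log\log n$ stages, like the one in Step 1 of the proof of Theorem 2.2, appears there for a different problem.)

[11] Pınar, M.Ç. & Paç, A.B. (2014). Mean semi-deviation from a target and robust portfolio choice under distribution and mean return ambiguity. *Journal of Computational and Applied Mathematics* **259**: 394–405.

[12] Popescu, I. (2007). Robust mean-covariance solutions for stochastic optimization. *Operations Research* **55**(1): 98–112.

[13] Shadwick, W.F. & Keating, C. (2002). A universal performance measure. *Journal of Performance Measurement* **6**(3): 59–84.

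[14] Xia, L. (2026). Omega ratio optimization in Markov decision processes. arXiv:2612.16322.

[15] Xin, L. & Goldberg, D.A. (2013). Time (in)consistency of multistage distributionally robust inventory models with moment constraints. arXiv:1304.3074.

[16] Yadav, R. & Mehra, A. (2026). Multi-period mean-expectile portfolio optimization under Wasserstein ambiguity: Reformulation, degeneracy and the role of the ground metric. arXiv:2610.11917.
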